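# Partial information decomposition: the redundancy bottleneck as selection of a subset of sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The redundancy bottleneck (RB) measures how much information about a target can be extracted from a set of sources while leaking at most $R$ nats about the identity of the source. Kolchinsky proved that its value at $R=0$ is Blackwell redundancy. We extend this theorem to every leakage level. For a finite system made of $N$ independent copies, the RB lies between $N\Phi(R)$ and $N\Phi(R)+C\sqrt{NR}$, where $\Phi$ is a rate–distortion function built from the Blackwell redundancies of subsets of sources. The bound holds for all $N$ and $R$, and neither square root can be improved. Asymptotically optimal bottlenecks must reveal a subset containing the source, and nothing more about it. When leakage is measured by the reversed divergence, any sublinear amount still yields Blackwell redundancy. The limit $\Phi$ also holds for continuous variables and is computed from the subset redundancies by a concave maximization.

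## I. Introduction

Data in neuroscience, biology, and machine learning often consist of several high-dimensional measurements of one underlying variable. Some information about that variable is available from every measurement, and some only from certain groups of them. Information theory offers several ways to make this distinction quantitative.

In the *partial information decomposition* (PID) [1], the information about a target $Y$ that is shared by sources $X_1,\dots,X_n$ is called redundancy. *Blackwell redundancy* [2] defines it as the largest information carried by a channel that every source can simulate.

Kolchinsky [3] connected this measure to the information bottleneck [4]. In his *redundancy bottleneck* (RB), a randomly chosen source is processed so as to predict the target while leaking at most $R$ nats about which source was chosen. The main theorem of Ref. [3] identifies the endpoint $R=0$ of the RB curve with Blackwell redundancy. The rest of the curve was shown to be concave and continuous in the distribution, and numerical examples suggested that it detects redundant subsets of sources. To our knowledge, no theorem has related it to the redundancies of those subsets.

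In this paper, we characterize the whole curve in terms of Blackwell redundancy. Consider the strategy that announces a random subset containing the chosen source and then outputs the information that is redundant within that subset. We prove that, on $N$ independent copies of any finite system, no bottleneck beats the best such strategy by more than $C\sqrt{NR}$. Setting $R=0$ recovers the theorem of Ref. [3]. Setting $N=1$ gives a sharp stability estimate for it. Letting $N\to\infty$ gives the exact RB curve per copy.

The same method describes the optimal bottlenecks, which makes the detection of redundant subsets precise. It also shows that the order of the arguments in the leakage divergence changes the answer: with the reversed order, the zero-leakage constraint can be relaxed to $o(N)$ at no gain per copy.

Section II reviews definitions and earlier work. Section III contains the results and examples, Section IV treats computation, and Section V lists open questions. The theorems are proved in the Appendix.

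## II. Background

We are given a target distribution $p_Y$ and channels $p_{X_s|Y}$ indexed by $s\in\mathcal S=\{1,\dots,n\}$. Alphabets are finite and $p_Y$ has full support, except in Section III E. Information is measured in nats unless stated otherwise.

### A. Blackwell Redundancy

Write $Q\preceq_Y X_s$ if $p_{Q|Y}=\kappa\circ p_{X_s|Y}$ for some channel $\kappa$, called a garbling [5]. The Blackwell redundancy of a nonempty set $A\subseteq\mathcal S$ is [2]

$$I_\cap(A):=\sup_Q I(Q;Y)\quad\text{where}\quad Q\preceq_Y X_s\ \ \forall s\in A. \tag{1}$$

It cannot increase when $A$ grows, and $I_\cap(\{s\})=I(X_s;Y)$. We abbreviate $I_\cap:=I_\cap(\mathcal S)$.

Rauh et al. [6] proved, in the two-source setting, that $I_\cap$ is additive over independent systems. For jointly Gaussian systems, Kolchinsky [7] recently reduced Eq. (1) to a convex matrix problem.

### B. Redundancy Bottleneck

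Let $S\in\mathcal S$ be independent of $Y$, with a fixed distribution $\nu$ of full support. Given $S=s$, let $Z$ be the output of $p_{X_s|Y}$. The RB is

$$I_{\rm RB}(R):=\sup_{Q:\,Q-(Z,S)-Y} I(Q;Y|S)\quad\text{where}\quad I(Q;S|Y)\le R. \tag{2}$$

We call the objective the *prediction* and the constrained term the *leakage*. Theorem 1 of Ref. [3] states that

$$I_{\rm RB}(0)=I_\cap. \tag{3}$$

### C. Related Work

The closest classical result is the theorem of Gács and Körner [8]. It says that functions of long correlated sequences that agree with high probability have no larger entropy rate than functions that agree exactly. General methods for strong and second-order converses in side-information problems are developed in Refs. [9, 10]. In the privacy literature, Ref. [11] studies a utility–leakage curve at and near zero leakage, and Ref. [12] studies error exponents for hiding which hypothesis generated a sequence.

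Our proofs borrow several known ideas. Conditioning on the bottleneck together with part of the target sequence is standard [13], as is the description of auxiliary variables by mixtures of posteriors [14]. Lemma 1 is a polyhedral error bound in the spirit of Hoffman [15]. Revealing coordinates in a random order is familiar from pinning and correlation-rounding arguments [16, 17].

## III. Redundancy Bottleneck at Positive Leakage

We apply Eq. (2) to a system made of $N$ independent copies. The target is $Y^N\sim p_Y^{\otimes N}$, and source $s$ is the product channel $p_{X_s|Y}^{\otimes N}$. There are still $n$ sources and a single label $S$. The RB of this system is

$$I^{(N)}_{\rm RB}(R):=\sup_{Q:\,Q-(Z^N,S)-Y^N} I(Q;Y^N|S)\quad\text{where}\quad I(Q;S|Y^N)\le R. \tag{4}$$

The bottleneck $Q$ may process all copies jointly. The bounds in Ref. [3] give

$$NI_\cap\le I^{(N)}_{\rm RB}(R)\le N\sum_s\nu_sI(X_s;Y), \tag{5}$$

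which in general leaves a gap proportional to $N$.

### A. Reformulation in Terms of Subsets

Let $\mathbf A$ be a random subset of $\mathcal S$, generated from $S$. Define

$$\Phi(R):=\max_{p_{\mathbf A|S}}\ \mathbb E\,I_\cap(\mathbf A)\quad\text{where}\quad \Pr(S\in\mathbf A)=1,\quad I(\mathbf A;S)\le R. \tag{6}$$

This is a rate–distortion problem for the label $S$, in which a reproduction is a set containing $S$. The same membership constraint appears in Körner's graph entropy [18]. The channels enter only through the numbers $I_\cap(A)$.

We have $\Phi(0)=I_\cap$, and $\Phi(R)=\sum_s\nu_sI(X_s;Y)$ for $R\ge H(S)$. Put $\nu_{\min}=\min_s\nu_s$ and $I_{\max}=\max_sI(X_s;Y)$. Since

$$I(\mathbf A;S)\ge-\mathbb E\ln\nu(\mathbf A)\ge\nu_{\min}\Pr(\mathbf A\ne\mathcal S),$$

we also have

$$I_\cap\le\Phi(R)\le I_\cap+\lambda_0R,\qquad\lambda_0:=I_{\max}/\nu_{\min}. \tag{7}$$

Our main result is the following.

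**Theorem 1.** *There is a constant $C$, depending only on $p_Y$, the channels $p_{X_s|Y}$, and $\nu$, such that for all $N\ge1$ and $R\ge0$,*

$$N\Phi(R)\ \le\ I^{(N)}_{\rm RB}(R)\ \le\ N\Phi(R)+C\sqrt{NR}. \tag{8}$$

At $R=0$ the two sides coincide. This gives Eq. (3), together with additivity over identical copies. At $N=1$, Eqs. (7) and (8) give a stable form of Eq. (3),

$$0\le I_{\rm RB}(R)-I_\cap=O(\sqrt R)\qquad(R\to0). \tag{9}$$

As $N\to\infty$, the curve $I^{(N)}_{\rm RB}/N$ converges to $\Phi$. The convergence is uniform in $R$, because leakage never exceeds $H(S)$. Examples 3 and 4 show that the orders $\sqrt R$ and $\sqrt N$ are both attained.

Theorem 1 also contains the vanishing-error converse of Gács and Körner. When $Y=(X_1,\dots,X_n)$, the redundancy $I_\cap$ is their common information [2]. If functions $f_s(X_s^N)$ all agree with probability $1-\epsilon$, then $Q=f_S(Z^N)$ leaks at most $\epsilon H(S)$. The average entropy of these functions is therefore at most $NI_\cap+O(N\epsilon+\sqrt{N\epsilon})$.

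The upper bound rests on a simple mechanism. Reveal the coordinates of $Y^N$ one at a time to an observer who holds $Q$. Whenever two plausible sources predict the next coordinate differently, the observer learns something about $S$. Only $R$ nats can be learned in total, so at most steps all sources that remain plausible make almost the same prediction. That prediction is then limited by their Blackwell redundancy.

### B. What Optimal Bottlenecks Reveal

The subset strategy is essentially forced. For positive weights $w_s$, write $w(A)=\sum_{s\in A}w_s$, and let $w_A$ be the distribution on $A$ proportional to $w$. Distances between distributions are measured in the $\ell_1$ norm.

**Theorem 2.** *Fix $R>0$ with $\Phi(R)<\sum_s\nu_sI(X_s;Y)$. There are constants $\beta,c,C'>0$ and positive weights $w_s$ with the following properties. Every nonempty $A$ obeys $w(A)\le e^{-\beta I_\cap(A)}$, and the finite set*

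$$\Gamma:=\{w_A:\ w(A)=e^{-\beta I_\cap(A)}\}$$

*is nonempty. For every $N$ and every bottleneck $Q$ with leakage at most $R$,*

$$I(Q;Y^N|S)\le N\Phi(R)-cN\,\mathbb E\big[\operatorname{dist}(p_{S|Q,Y^N},\Gamma)^2\big]+C'\sqrt N. \tag{10}$$

Call $A$ *active* if $w(A)=e^{-\beta I_\cap(A)}$. If the prediction is within $o(N)$ of the optimum, the posterior over sources approaches $\Gamma$ in mean square. For optimal $Q$, the mean squared distance is $O(N^{-1/2})$. In the limit, an observer who knows $Q$ and the target rules out the sources outside some active subset. The odds among the remaining sources are fixed by $w$, whatever else was observed.

### C. Reversed Leakage

Leakage is an average of Kullback–Leibler (KL) divergences, $\sum_s\nu_sD(p_{Q|Y^N,S=s}\|p_{Q|Y^N})$. As noted in Ref. [3], earlier work on deficiency [19] orders the arguments the other way. The corresponding cost is the lautum information [20] between $(Q,Y^N)$ and $S$:

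$$L(Q):=\sum_s\nu_sD(p_{QY^N}\|p_{QY^N|S=s}). \tag{11}$$

It vanishes exactly when the leakage does, so Eq. (3) can be stated with either cost.

**Theorem 3.** *There is a constant $C$, depending only on $p_Y$, the channels, and $\nu$, such that for every $N$ and every bottleneck $Q$,*

$$I(Q;Y^N|S)\le NI_\cap+C\sqrt{N\,L(Q)}. \tag{12}$$

Thus the constraint $L(Q)=0$ can be weakened to $L(Q)=o(N)$ without changing the optimal prediction per copy. Example 3 shows that the order of the error is optimal jointly in $N$ and $L$, so $o(N)$ cannot be replaced by a small multiple of $N$.

### D. Examples

In all examples, $\nu$ is uniform and $h$ denotes the binary entropy.

**Example 1.** Take two sources with $I(X_1;Y)=I(X_2;Y)=I$. We have $I(\mathbf A;S)\ge\Pr(|\mathbf A|=1)\ln2$, with equality when the decision to reveal $S$ is independent of $S$. Hence

$$\Phi(R)=I_\cap+(I-I_\cap)\min\{R/\ln2,\,1\}. \tag{13}$$

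In the COPY gate, $Y=(X_1,X_2)$ consists of two uniform bits. If all four outcomes are possible, then $I_\cap=0$ and $\Phi(R)=\min\{R,\ln2\}$. If the bits are always equal, then $\Phi(R)=\ln2$. So the continuity of the RB proved in Ref. [3] is not uniform in $N$, even after division by $N$.

**Example 2.** Consider the three-spin system of Ref. [3], with information in bits. The target is $(Y_1,Y_2,Y_3)$, and the sources are $X_1=X_2=(Y_1,Y_2)$ and $X_3=(Y_1,Y_3)$. Call $A$ *pure* if $A\subseteq\{1,2\}$ or $A=\{3\}$. Pure sets have redundancy 2, and all others have redundancy 1.

Suppose $\mathbf A$ is pure with probability $\theta<1$. A pure set determines whether $S=3$, while $\Pr(S=3\,|\,\mathbf A\text{ not pure})\le1/(3-3\theta)$. By concavity of $h$,

$$I(\mathbf A;S)\ge R_\theta:=h(\tfrac13)-(1-\theta)\,h\!\left(\min\left\{\tfrac12,\tfrac1{3-3\theta}\right\}\right).$$

For $\theta\le1/3$, equality is attained by announcing $\{1,2\}$ with total probability $\theta$ and $\mathcal S$ otherwise, treating sources 1 and 2 alike. For $\theta>1/3$, one also announces $\{3\}$, often enough to keep $\Pr(S=3\,|\,\mathbf A=\mathcal S)=1/2$.

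Thus $\Phi(R_\theta)=1+\theta$. The redundant pair is used from the start, and the third source splits off at $R\approx0.252$. The limiting curve saturates at $R\approx0.918$, whereas $R\approx0.459$ suffices for a single copy [3].

**Example 3.** Let $Y$ be a uniform bit. Let $X_1$ be binary with $p_{X_1|Y}(1|0)=0$ and $p_{X_1|Y}(1|1)=1/2$. Let $X_2$ be its mirror image, with 0 and 1 exchanged in both input and output.

Garblings of $X_1$ obey $p(q|1)\ge p(q|0)/2$, and garblings of $X_2$ obey $p(q|0)\ge p(q|1)/2$. A common garbling therefore has all posteriors in $[1/3,2/3]$, so $I_\cap\le\ln2-h(1/3)$.

For $0\le\epsilon\le1/12$, let source 1 change its output 0 to 1 with probability $1/3-2\epsilon$, and let source 2 act symmetrically. The pairs $(\Pr(Q=1|Y=0),\Pr(Q=1|Y=1))$ for the two sources are

$$(\tfrac13-2\epsilon,\ \tfrac23-\epsilon)\qquad\text{and}\qquad(\tfrac13+\epsilon,\ \tfrac23+2\epsilon).$$

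At $\epsilon=0$ they coincide, which shows that $I_\cap=\ln2-h(1/3)$. Mutual information is convex in this pair, with gradient $\frac{\ln2}2(-1,1)$ at $(1/3,2/3)$. The prediction is therefore at least $I_\cap+\epsilon\ln2/2$.

All four probabilities lie in $[1/6,5/6]$. Bounding KL by $\chi^2$, the divergence between the two channels is at most $72\epsilon^2$ in either direction. Now process $N$ copies independently. By convexity of KL, both the leakage and $L(Q)$ are at most $36N\epsilon^2$. For $R\le N/4$, the choice $\epsilon=\frac16\sqrt{R/N}$ makes both costs at most $R$ and gives

$$I(Q;Y^N|S)\ge NI_\cap+\tfrac{\ln2}{12}\sqrt{NR}. \tag{14}$$

So Eqs. (9) and (12) are sharp in order. By Eq. (7), the error in Eq. (8) is of order exactly $\sqrt{NR}$ whenever $NR$ is below a small constant.

**Example 4.** Let $Y$ consist of two independent uniform bits, and let source $s$ see bit $s$ through an erasure channel with erasure probability $1/2$. A common garbling depends on neither bit, so $I_\cap=0$. Equation (13) gives $\Phi(R)=R/2$ for $R\le\ln2$.

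Fix $\theta=R/\ln2\in(0,1)$, and let $K$ count the unerased symbols in $Z^N$. Let $E$ be the event that $K$ falls in the upper $\theta$-fraction of its distribution, with ties broken at random. Output $(S,Z^N)$ on $E$, and a blank otherwise. Since $E$ is independent of $(S,Y^N)$, the leakage is $\theta\ln2=R$. By the central limit theorem, the prediction is

$$\ln2\cdot\mathbb E[K\mathbf 1_E]=N\Phi(R)+\left(\frac{\ln2}{2\sqrt{2\pi}}e^{-z_\theta^2/2}+o(1)\right)\sqrt N,$$

where $z_\theta$ is the upper $\theta$-quantile of the standard normal distribution. So the order $\sqrt N$ is attained at fixed $R$.

### E. General Alphabets

Equation (3) also holds for infinite alphabets [3], and so does the limit in Theorem 1. Here the equality that defines a garbling is required for $p_Y$-almost every $y$.

**Theorem 4.** *Let $Y$ and the $X_s$ take values in standard Borel spaces, with $I(X_s;Y)<\infty$ for all $s$. For every $R\ge0$,*

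$$\lim_{N\to\infty}\frac1NI^{(N)}_{\rm RB}(R)=\Phi(R).$$

## IV. Iterative Algorithm

The algorithm of Ref. [3] may stop at a local optimum, and on $N$ copies its state space grows exponentially. The limiting problem has neither difficulty. Write $I(\mathbf A;S)=\min_\omega\sum_s\nu_sD(p_{\mathbf A|S=s}\|\omega)$, where $\omega$ ranges over distributions on nonempty subsets. The Gibbs variational formula gives, for $\beta>0$,

$$\max_{R\ge0}\Big[\Phi(R)-\frac R\beta\Big]=\max_\omega\frac1\beta\sum_s\nu_s\ln\sum_{A\ni s}\omega(A)e^{\beta I_\cap(A)}. \tag{15}$$

These values determine the concave function $\Phi$. The objective on the right is concave in $\omega$, and Blahut's iteration [21] for it reads

$$\omega^{(t+1)}(A)=\omega^{(t)}(A)\sum_{s\in A}\frac{\nu_s\,e^{\beta I_\cap(A)}}{\sum_{B\ni s}\omega^{(t)}(B)e^{\beta I_\cap(B)}}.$$

This is also Cover's iteration for maximizing the expected logarithm of a nonnegative linear form over the simplex. From any strictly positive starting point, its objective converges to the global maximum [22].

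The inputs are the $2^n-1$ subset redundancies of a single copy. For Gaussian systems, these are given by the convex programs of Ref. [7]. Theorem 4 then yields the limiting RB curve with no Gaussian restriction on the bottleneck.

## V. Discussion

We have extended the identity between Blackwell redundancy and the zero-leakage bottleneck to all leakage levels. Up to an error $C\sqrt{NR}$, the only use of leakage is to narrow down the set of sources that must agree.

Several questions remain. Our constant $C$ comes from a finite but non-explicit construction. It cannot depend on alphabet sizes and $\nu$ alone. Indeed, in a COPY gate whose bits almost always agree, $Q=Z^N$ has prediction $N\ln2$ and, for fixed $N$, arbitrarily small leakage.

We have also not determined the exact coefficient of $\sqrt N$, or the best order of the error in the intermediate range $1/N\ll R\ll1$. Finally, the random-order argument uses independence of the copies, and targets with memory would require a different approach.

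## Appendix

Let $p_s$ be the marginal of $X_s$, and let $W_s=p_{Y|X_s}$. For a measure $\mu$ on the outcomes of $X_s$, let $\mu W_s$ be the induced measure on the outcomes of $Y$, so that $p_sW_s=p_Y$. We write $\langle f,\mu\rangle=\int f\,d\mu$ and use $\|\cdot\|$ for the $\ell_1$ norm. In the finite case, outcomes of probability zero are discarded. The letter $C$ denotes constants that may change from line to line. Except in the proof of Theorem 2, they depend only on $p_Y$, the channels, and $\nu$.

We use two observations, both valid for standard Borel alphabets. First, let $(\mu_s)_{s\in A}$ be a random tuple of distributions. Then

$$\mathbb E\mu_s=p_s\ \text{ and }\ \mu_sW_s=\rho\ \text{ a.s. for all }s\in A\quad\Longrightarrow\quad\mathbb E\,D(\rho\|p_Y)\le I_\cap(A). \tag{A1}$$

To see this, let $Q$ be the tuple, draw $X_s$ from $\mu_s$, and draw $Y$ from $W_s(\cdot|X_s)$. The pair $(X_s,Y)$ has its prescribed law, $Q-X_s-Y$ holds, and the law of $(Q,Y)$ does not depend on $s$. So $Q$ is feasible in Eq. (1), and $I(Q;Y)=\mathbb E\,D(\rho\|p_Y)$.

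Second, if $\pi$ is a random distribution on $\mathcal S$ with mean $\nu$, then

$$\mathbb E\,I_\cap(\operatorname{supp}\pi)\le\Phi\big(\mathbb E\,D(\pi\|\nu)\big). \tag{A2}$$

Here one draws $S$ from $\pi$ and takes $\mathbf A=\operatorname{supp}\pi$, so that $I(\mathbf A;S)\le I(\pi;S)=\mathbb E\,D(\pi\|\nu)$.

### Proof of Theorem 1

*Lower bound.* For each $A$, choose garblings $\kappa^A_s$, $s\in A$, that produce one common channel with information at least $I_\cap(A)-\epsilon$. Generate an optimal $\mathbf A$ for Eq. (6) from $S$ alone. Pass each $Z_i$ independently through $\kappa_S^{\mathbf A}$ to obtain $Q_i$, and put $Q=(\mathbf A,Q_1,\dots,Q_N)$.

Given $(\mathbf A,Y^N)$, the law of $(Q_i)_i$ does not depend on $S$. The leakage is therefore $I(\mathbf A;S)\le R$. The prediction is at least $N(\Phi(R)-\epsilon)$, and we let $\epsilon\to0$.

*Upper bound.* We need three lemmas. The first extends Eq. (A1) to posteriors that do not agree exactly.

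**Lemma 1.** *There are a constant $K$ and functions $g_s^A$ on the outcomes of $X_s$, for $s\in A\subseteq\mathcal S$, with $\langle g_s^A,p_s\rangle=0$ and $|g^A_s|\le K$, such that*

$$D(\mu_tW_t\|p_Y)\le I_\cap(A)+\sum_{s\in A}\langle g_s^A,\mu_s\rangle+K\sum_{s\in A}\|\mu_sW_s-\rho\| \tag{A3}$$

*for all $t\in A$ and all distributions $(\mu_s)_{s\in A}$ and $\rho$.*

*Proof.* Fix $A$. The tuples $((\mu_s)_{s\in A},\rho)$ form a polytope. Cut it along the hyperplanes $(\mu_sW_s)(y)=\rho(y)$. This gives finitely many polytopes, on each of which $e:=\sum_s\|\mu_sW_s-\rho\|$ is affine. Let $V$ be the set of all their vertices, and let $V_0$ consist of the vertices with $e=0$.

Consider the linear program

$$\max_{\alpha\ge0}\ \sum_{v\in V_0}\alpha_vD(\rho^v\|p_Y)\quad\text{where}\quad\sum_{v\in V_0}\alpha_v\mu_s^v=p_s\ \ \forall s\in A.$$

It is feasible. The point $((p_s)_s,p_Y)$ has $e=0$, so it is a convex combination of vertices of its piece that also have $e=0$. The constraints force $\sum_v\alpha_v=1$, and the value is at most $I_\cap(A)$ by Eq. (A1).

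By linear programming duality, there are functions $f_s$ with $\sum_s\langle f_s,p_s\rangle\le I_\cap(A)$ and $\sum_s\langle f_s,\mu_s^v\rangle\ge D(\rho^v\|p_Y)$ for all $v\in V_0$. Put $g^A_s=f_s-\langle f_s,p_s\rangle$. Then Eq. (A3) holds on $V_0$. It holds on the finite set $V\setminus V_0$ once $K$ is large enough.

On each piece, the left side of Eq. (A3) is convex and the right side is affine. So the inequality extends from the vertices to the whole piece. Finally, choose $K$ large enough for all $A$ and $t$, and at least $\max|g_s^A|$. ∎

The second lemma gives a dual description of $\Phi$ whose regularity is uniform in $R$.

**Lemma 2.** *For each $R>0$, there are $\lambda\in[0,\lambda_0]$ and $v\in\mathbb R^n$ such that the function*

$$\Psi(\pi):=\Phi(R)+\langle v,\pi-\nu\rangle+\lambda\,[D(\pi\|\nu)-R] \tag{A4}$$

*obeys, for all distributions $\pi,\pi'$ on $\mathcal S$,*

$$\Psi(\pi)\ge I_\cap(\operatorname{supp}\pi),\qquad|\Psi(\pi)-\Psi(\pi')|\le M\|\pi-\pi'\|^{1/2}. \tag{A5}$$

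*The constant $M$ does not depend on $R$. If $\Phi(R)<\sum_s\nu_sI(X_s;Y)$, then $\lambda>0$.*

*Proof.* For $r\ge D(\pi\|\nu)$, let $F(\pi,r)$ be the supremum of $\mathbb E\,I_\cap(\operatorname{supp}\tilde\pi)$ over finitely-valued random distributions $\tilde\pi$ with $\mathbb E\tilde\pi=\pi$ and $\mathbb E\,D(\tilde\pi\|\nu)\le r$. The function $F$ is bounded, concave, and non-decreasing in $r$.

We have $F(\nu,r)=\Phi(r)$. One inequality is Eq. (A2). The other follows by taking $\tilde\pi=p_{S|\mathbf A}$, whose support lies in $\mathbf A$.

Since $R>0$, the point $(\nu,R)$ is in the relative interior of the domain of $F$. So there is a supergradient $(v,\lambda)$, with $\lambda\ge0$, such that

$$F(\pi,r)\le\Phi(R)+\langle v,\pi-\nu\rangle+\lambda(r-R).$$

Taking $r=D(\pi\|\nu)$ gives the first part of Eq. (A5). Taking $\pi=\nu$ and $r=H(S)$ shows that $\lambda>0$ under the stated condition. Also, $\Psi(\nu)=\Phi(R)-\lambda R\ge I_\cap$, so $\lambda\le\lambda_0$ by Eq. (7).

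On the simplex we can write

$$\Psi(\pi)=\lambda\sum_s\pi_s\ln\pi_s+\sum_su_s\pi_s. \tag{A6}$$

Each $u_s$ is the value of $\Psi$ at a point mass, so $u_s\ge0$. Moreover, $\sum_s\nu_su_s=\Psi(\nu)+\lambda H(S)\le I_{\max}+\lambda_0\ln n$. Thus $\lambda$ and $u$ are bounded independently of $R$. Since $x\ln x$ is $\frac12$-Hölder on $[0,1]$, the second part of Eq. (A5) follows. ∎

Errors attached to a source of small posterior probability are poorly controlled. The third lemma allows us to discount them. Put $D_0=-\ln\min_yp_Y(y)$.

**Lemma 3.** *Let $\Psi$ be any function that obeys Eq. (A5), and let $\pi$ be a distribution on $\mathcal S$. Suppose that numbers $d_s\in[0,D_0]$ and $e_s\ge0$, for $s\in\operatorname{supp}\pi$, satisfy*

$$d_t\le I_\cap(A)+\sum_{s\in A}e_s\qquad\text{whenever }t\in A\subseteq\operatorname{supp}\pi.$$

*Then, with $C$ depending only on the system and on $M$,*

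$$\sum_t\pi_td_t\le\Psi(\pi)+C\sum_s\sqrt{\pi_s}\,e_s.$$

*Proof.* Let $\Delta$ be the smallest positive difference between two of the numbers $I_\cap(A)$, or $\Delta=1$ if they are all equal. Put $\eta=\Delta/(2n)$, and choose $\tau\in(0,1/n]$ with $M\sqrt{2n\tau}\le\Delta/2$. Write $\mathcal E=\sum_s\sqrt{\pi_s}e_s$.

We first remove the sources with large errors. Let $B=\{s\in\operatorname{supp}\pi:e_s\le\eta\}$ and $\zeta=1-\pi(B)$. Then

$$\zeta\le\sqrt\zeta\le\sum_{s\notin B}\sqrt{\pi_s}\le\mathcal E/\eta.$$

If $\zeta\ge1/2$, the claim follows from $d_t\le D_0$ and $\Psi\ge0$. Otherwise, let $\pi'=\pi(\cdot|B)$, so that $\pi'\le2\pi$ and $\|\pi-\pi'\|=2\zeta$. We have

$$\sum_t\pi_td_t-\Psi(\pi)\le\sum_t\pi'_td_t-\Psi(\pi')+D_0\zeta+M\sqrt{2\zeta}.$$

It therefore suffices to show that $\sum_t\pi_t'd_t\le\Psi(\pi')+C\mathcal E$. Let $A=\{s:\pi'_s\ge\tau\}$, which is a nonempty subset of $B$. There are two cases.

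If $I_\cap(A)>I_\cap(B)$, the hypothesis for the set $B$ gives, for every $t\in B$,

$$d_t\le I_\cap(B)+\tfrac\Delta2\le I_\cap(A)-\tfrac\Delta2\le\Psi(\pi'(\cdot|A))-\tfrac\Delta2\le\Psi(\pi').$$

The last step uses $\|\pi'-\pi'(\cdot|A)\|\le2n\tau$.

If $I_\cap(A)=I_\cap(B)$, the hypothesis for the set $A\cup\{t\}$ gives $d_t\le I_\cap(B)+e_t+\sum_{s\in A}e_s$ for every $t\in B$. Since $I_\cap(B)\le\Psi(\pi')$,

$$\sum_t\pi'_td_t\le\Psi(\pi')+(1+\tau^{-1})\sum_s\pi'_se_s\le\Psi(\pi')+2(1+\tau^{-1})\mathcal E.\qquad∎$$

*Revealing the target in random order.* Fix a bottleneck $Q$. Let $\sigma$ be a uniformly random permutation of $\{1,\dots,N\}$, independent of everything else. For $0\le k\le N$, put

$$U_k=(Q,\sigma_1,\dots,\sigma_k,Y_{\sigma_1},\dots,Y_{\sigma_k}),\qquad\pi^{(k)}=p_{S|U_k},\qquad r_k=I(U_k;S).$$

Then $\mathbb E\pi^{(k)}=\nu$ and $r_k=\mathbb E\,D(\pi^{(k)}\|\nu)$. Since $S$ and $Y^N$ are independent,

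$$0\le r_0\le\dots\le r_N=I(Q,Y^N;S)=I(Q;S|Y^N).$$

Fix $k<N$. Write $\pi=\pi^{(k)}$, $m=N-k$, and $\delta_k=r_{k+1}-r_k$. Let $\operatorname{avg}_i$ denote the average over the $m$ indices not yet revealed. For such an index $i$ and for $s\in\operatorname{supp}\pi$, let $\mu_{s,i}$ be the law of $Z_i$ given $U_k$ and $S=s$. Sums weighted by $\pi_s$ run over $\operatorname{supp}\pi$.

Given $(S,Z^N,Q,\sigma)$, the $Y_j$ are independent with laws $W_S(\cdot|Z_j)$. Hence the law of $Y_i$ given $U_k$ and $S=s$ is $\mu_{s,i}W_s$. Its law given $U_k$ alone is $\rho_i=\sum_s\pi_s\mu_{s,i}W_s$. Define the following functions of $U_k$:

$$\bar\mu_s=\operatorname{avg}_i\mu_{s,i},\qquad d_s=\operatorname{avg}_iD(\mu_{s,i}W_s\|p_Y),$$

$$a_s=\|\bar\mu_s-p_s\|,\qquad b_s=\operatorname{avg}_i\|\mu_{s,i}W_s-\rho_i\|,$$

$$a=\Big(\sum_s\pi_sa_s^2\Big)^{1/2},\qquad b=\Big(\sum_s\pi_sb_s^2\Big)^{1/2}.$$

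Given $U_k$, the rest of $\sigma$ is a uniform ordering of the unrevealed indices, independent of $(S,Z^N,Y^N)$. Also, $Y_{\sigma_{k+1}}$ has law $p_Y$ given $(S,\sigma,Y_{\sigma_1},\dots,Y_{\sigma_k})$. The chain rule in the order $\sigma$ therefore gives

$$I(Q;Y^N|S)=\sum_{k=0}^{N-1}J_k,\qquad J_k:=\mathbb E\sum_s\pi_sd_s. \tag{A7}$$

Similarly, by the chain rule and the inequalities of Pinsker and Jensen,

$$\delta_k=I(Y_{\sigma_{k+1}};S|U_k,\sigma_{k+1})=\mathbb E\sum_s\pi_s\operatorname{avg}_iD(\mu_{s,i}W_s\|\rho_i)\ge\tfrac12\mathbb E\,b^2. \tag{A8}$$

Let $\hat p$ be the empirical distribution of the $Z_i$ at the unrevealed indices. Given $S=s$, it is the empirical distribution of $m$ independent draws from $p_s$, and

$$\bar\mu_s=\mathbb E[\hat p\,|\,U_k,S=s]. \tag{A9}$$

The Cauchy–Schwarz inequality gives $\mathbb E[\|\hat p-p_s\|^2\,|\,S=s]\le|\mathcal X_s|/m$, where $\mathcal X_s$ is the alphabet of $X_s$. From Eq. (A9) and Jensen's inequality, we obtain

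$$\mathbb E[\pi_s\bar\mu_s]=\nu_sp_s,\qquad\mathbb E\,a^2\le C/m. \tag{A10}$$

*Bounding one step.* Now suppose that the leakage is at most $R$, with $R>0$, and take $\Psi$ from Lemma 2. Apply Lemma 1 to $(\mu_{s,i})_{s\in A}$ and $\rho_i$, and average over $i$. For $t\in A\subseteq\operatorname{supp}\pi$, this gives

$$d_t\le I_\cap(A)+\sum_{s\in A}\big[\langle g_s^A,\bar\mu_s\rangle+Kb_s\big]. \tag{A11}$$

Since $|\langle g^A_s,\bar\mu_s\rangle|=|\langle g^A_s,\bar\mu_s-p_s\rangle|\le Ka_s$, Lemma 3 applies with $e_s=K(a_s+b_s)$. Hence

$$\sum_t\pi_td_t\le\Psi(\pi)+C(a+b). \tag{A12}$$

To make the error vanish with $R$, we separate off a term of mean zero. Put

$$\Lambda=\sum_s\frac{\pi_s}{\nu_s}\langle g_s^{\mathcal S},\bar\mu_s\rangle.$$

Then $|\Lambda|\le Ca$, and $\mathbb E\Lambda=0$ by Eq. (A10). We claim that

$$\sum_t\pi_td_t\le\Psi(\pi)+\Lambda+C\|\pi-\nu\|\,a+Cb. \tag{A13}$$

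If $\|\pi-\nu\|\ge\nu_{\min}/2$, this follows from Eq. (A12) and $|\Lambda|\le Ca$. Otherwise, every $\pi_s$ is at least $\nu_{\min}/2$, so $a_s\le Ca$ and $b_s\le Cb$ for all $s$. In that case, use Eq. (A11) with $A=\mathcal S$, the bound $I_\cap\le\Psi(\pi)$, and

$$\sum_s\langle g_s^{\mathcal S},\bar\mu_s\rangle-\Lambda=\sum_s\Big(1-\frac{\pi_s}{\nu_s}\Big)\langle g_s^{\mathcal S},\bar\mu_s\rangle\le C\|\pi-\nu\|\,a.$$

This proves Eq. (A13).

*Summing the steps.* By Eq. (A4), $\mathbb E\Psi(\pi)=\Phi(R)-\lambda(R-r_k)\le\Phi(R)$. By Pinsker's inequality, $\mathbb E\|\pi-\nu\|^2\le2R$. Take expectations in Eq. (A13) and use Cauchy–Schwarz with Eqs. (A8) and (A10):

$$J_k\le\Phi(R)+C\sqrt{\frac R{N-k}}+C\sqrt{\delta_k}.$$

We have $\sum_{k<N}(N-k)^{-1/2}\le2\sqrt N$. Since $\sum_k\delta_k\le R$, we also have $\sum_k\sqrt{\delta_k}\le\sqrt{NR}$. Equation (A7) now gives the upper bound in Eq. (8) for $R>0$. The case $R=0$ follows by letting $R\downarrow0$, using monotonicity of $I_{\rm RB}^{(N)}$ and Eq. (7). ∎

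### Proof of Theorem 2

Constants in this proof may depend on $R$. Take $\Psi$ from Lemma 2, for which $\lambda>0$. With $u$ as in Eq. (A6), put $\beta=1/\lambda$ and $w_s=e^{-\beta u_s}$. If $\pi$ has support $A$, then

$$\Psi(\pi)-I_\cap(A)=\lambda D(\pi\|w_A)+\xi_A,\qquad\xi_A:=-\lambda\ln w(A)-I_\cap(A). \tag{A14}$$

Taking $\pi=w_A$ and using Eq. (A5) shows that $\xi_A\ge0$, that is, $w(A)\le e^{-\beta I_\cap(A)}$. The active sets are those with $\xi_A=0$.

To see that $\Gamma$ is nonempty, let $\pi=p_{S|\mathbf A}$ for an optimizer of Eq. (6). Then

$$\Phi(R)\le\mathbb E\,I_\cap(\operatorname{supp}\pi)\le\mathbb E\Psi(\pi)\le\Phi(R).$$

So the expression in Eq. (A14) vanishes almost surely, and $\pi\in\Gamma$.

Choose $c_0\in(0,\lambda/2]$ with $4c_0\le\xi_A$ for every inactive $A$. Distances in the simplex are at most 2. By Eq. (A14) and Pinsker's inequality, the function

$$\tilde\Psi(\pi)=\Psi(\pi)-c_0\operatorname{dist}(\pi,\Gamma)^2$$

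still obeys Eq. (A5), with a larger $M$. Hence Eq. (A12) holds with $\tilde\Psi$ in place of $\Psi$. Taking expectations,

$$J_k\le\Phi(R)-\lambda(R-r_k)-c_0\,\mathbb E\operatorname{dist}(\pi^{(k)},\Gamma)^2+\frac C{\sqrt{N-k}}+C\sqrt{\delta_k}.$$

Next,

$$R-r_k\ge r_N-r_k=\mathbb E\,D(\pi^{(N)}\|\pi^{(k)})\ge\tfrac12\mathbb E\|\pi^{(N)}-\pi^{(k)}\|^2.$$

By the triangle inequality and $c_0\le\lambda/2$, the two subtracted terms total at least $\frac{c_0}2\mathbb E\operatorname{dist}(\pi^{(N)},\Gamma)^2$. Finally, $\pi^{(N)}=p_{S|Q,Y^N}$. Summing over $k$ gives Eq. (10) with $c=c_0/2$. ∎

### Proof of Theorem 3

We keep the notation of the random-order construction, and may assume that $L(Q)<\infty$. Put

$$L_s=D(p_{QY^N}\|p_{QY^N|S=s})=D(p_{U_N}\|p_{U_N|S=s})\le L(Q)/\nu_{\min}.$$

By data processing, $D(p_{U_k}\|p_{U_k|S=s})\le L_s<\infty$. So each $\pi^{(k)}$ has full support almost surely, and Eq. (A11) applies with $A=\mathcal S$:

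$$J_k\le I_\cap+\sum_s\big[\mathbb E\langle g_s^{\mathcal S},\bar\mu_s\rangle+K\,\mathbb E\,b_s\big]. \tag{A15}$$

Write $G=\langle g_s^{\mathcal S},\bar\mu_s\rangle$, which is a function of $U_k$. By Eq. (A9), under the condition $S=s$ it is a conditional expectation of an average of $m$ independent centered variables bounded by $K$. Jensen's inequality and Hoeffding's lemma give

$$\mathbb E[e^{\theta G}\,|\,S=s]\le e^{\theta^2K^2/(2m)}\qquad(\theta>0).$$

The Donsker–Varadhan inequality then bounds the unconditional mean by $\theta\,\mathbb EG\le L_s+\theta^2K^2/(2m)$. Optimizing over $\theta$ gives $\mathbb EG\le K\sqrt{2L_s/m}$. The sum of these bounds over $k$ is at most $2K\sqrt{2NL_s}$.

For the remaining term, the chain rule for KL divergence and Pinsker's inequality give

$$L_s\ge\sum_{k<N}\mathbb E\operatorname{avg}_iD(\rho_i\|\mu_{s,i}W_s)\ge\tfrac12\sum_{k<N}\mathbb E\,b_s^2.$$

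Hence $\sum_k\mathbb E\,b_s\le\sqrt{2NL_s}$. Summing Eq. (A15) over $k$ proves Eq. (12). ∎

### Proof of Theorem 4

The lower bound in Theorem 1 did not use finiteness. Neither did Eqs. (A7)–(A9) or the first identity in Eq. (A10), provided that regular conditional distributions are used. It remains to consider bottlenecks with leakage at most $R$ whose predictions per copy converge to some $J$ along a sequence $N\to\infty$. We must show that $J\le\Phi(R)$.

*Choice of a step.* Convexity of KL and $\mathbb E[\pi_s\bar\mu_s]=\nu_sp_s$ give $0\le J_k\le I_{\max}$. At most $2\sqrt N$ indices $k$ have $N-k\le\sqrt N$ or $\delta_k>R/\sqrt N$. Among the others, choose $k=k(N)$ to maximize $J_k$. Then

$$m\to\infty,\qquad\delta_k\to0,\qquad\liminf J_k\ge J.$$

*Compactness.* Since $I(X_s;Y)<\infty$, we may take $W_s(\cdot|x)$ to have a density $\ell_s(x)\in L^1(p_Y)$ for every $x$, after a change on a null set. We identify such measures with their densities. The map $\ell_s$ is Borel, and $L^1(p_Y)$ is separable.

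A Borel map from a Polish space to a second countable space becomes continuous in some finer Polish topology with the same Borel sets [23, Theorem 13.11]. Give the alphabet of $X_s$ such a topology for $\ell_s$. Because $\ell_s$ is bounded and continuous, the map $\gamma\mapsto\gamma W_s=\int\ell_s\,d\gamma$ is continuous from subprobability measures with the weak topology to $L^1(p_Y)$. This follows from Skorokhod's representation theorem and dominated convergence.

At the chosen step, put $\gamma_s=\pi_s\,\mu_{s,\sigma_{k+1}}$, with $\gamma_s=0$ if $\pi_s=0$. This is a random subprobability measure of total mass $\pi_s$. Its mean $\nu_sp_s$ does not depend on $N$, so its laws are tight, by Markov's inequality and Prokhorov's theorem. Pass to a subsequence along which $(\gamma_s)_s$ converges in distribution to some $(\gamma_s^*)_s$. Let $\pi^*_s$ be the total mass of $\gamma_s^*$, and put $\rho^*=\sum_s\gamma_s^*W_s$.

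*Properties of the limit.* We establish four facts.

(a) We have $\mathbb E\pi^*=\nu$ and $\mathbb E\,D(\pi^*\|\nu)\le R$, since these are expectations of bounded continuous functions.

(b) Almost surely, $\gamma_s^*W_s=\pi_s^*\rho^*$ for all $s$. Indeed, $\sum_s\|\gamma_sW_s-\pi_s\sum_t\gamma_tW_t\|$ is a bounded continuous function of $(\gamma_s)_s$. By Eq. (A8), its expectation is $\mathbb E\sum_s\pi_sb_s\le\sqrt{2\delta_k}\to0$.

(c) If $f$ is bounded and continuous with $\langle f,p_s\rangle=0$, then $\mathbb E[\langle f,\gamma_s^*\rangle\,|\,\pi^*]=0$. Indeed, for every continuous $\chi$ on the simplex, Eq. (A9) gives

$$\big|\mathbb E[\chi(\pi)\langle f,\gamma_s\rangle]\big|=\big|\mathbb E[\chi(\pi)\mathbf 1_{S=s}\langle f,\hat p\rangle]\big|\le\frac{\sup|\chi|\,\sup|f|}{\sqrt m}\to0.$$

(d) We have $J\le\mathbb E\,D(\rho^*\|p_Y)$. To prove this, let $\phi(z)=z\ln z-z+1$, so that

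$$J_k=\mathbb E\sum_s\pi_s\int\phi(\gamma_sW_s/\pi_s)\,dp_Y,$$

where terms with $\pi_s=0$ are zero. For $T>1$, let $\phi_T$ equal $\phi$ on $[0,T]$ and continue along its tangent beyond $T$. Both $\phi_T$ and $\phi-\phi_T$ are nonnegative and convex.

Since $\phi_T$ is uniformly continuous and grows linearly, the functional $\rho\mapsto\int\phi_T(\rho)\,dp_Y$ is bounded and $L^1$-continuous on probability densities. By (b), the contribution of $\phi_T$ to $J_k$ converges to

$$\mathbb E\int\phi_T(\rho^*)\,dp_Y\le\mathbb E\,D(\rho^*\|p_Y).$$

By Jensen's inequality and $\mathbb E\gamma_s=\nu_sp_s$, the contribution of $\phi-\phi_T$ is at most

$$\sum_s\nu_s\iint(\phi-\phi_T)(\ell_s(x))\,dp_Y\,p_s(dx).$$

This bound does not depend on $N$. It tends to zero as $T\to\infty$ by dominated convergence, because $I(X_s;Y)<\infty$. This proves (d).

*Conclusion.* Condition on an event $\{\operatorname{supp}\pi^*=A\}$ of positive probability, and put $\mu_s=\gamma_s^*/\pi_s^*$ for $s\in A$. By (c), each $\mu_s$ has conditional mean $p_s$. By (b), $\mu_sW_s=\rho^*$. So Eq. (A1) applies under this conditioning. Combining it with (d), Eq. (A2), and (a) gives

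$$J\le\mathbb E\,D(\rho^*\|p_Y)\le\mathbb E\,I_\cap(\operatorname{supp}\pi^*)\le\Phi(R).\qquad∎$$
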